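\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\def\etal{\emph{et al.}}
\newcommand{\one}{\bs 1_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Bistability near the Pitchfork\\ in a Model of Collective Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group that faces two equally good alternatives must break a deadlock in order to act. In the network model of Franci, Srivastava, and Leonard, deadlock is globally stable up to a critical social effort, where a pitchfork bifurcation occurs. Slightly above this effort, the stable manifold of the deadlock separates the basins of two unanimous decisions. We give a short proof of this theorem for strongly connected graphs with nonnegative weights and odd sigmoidal interactions. The key observation is that the Lyapunov function that works below the bifurcation keeps decreasing slightly above it, for as long as the opinions do not all have the same sign. This determines the limit of every trajectory without monotone systems theory. The pitchfork is read off from an exact scalar equation.
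\end{abstract}

\section{Introduction}

Honeybee swarms and fish schools reach common decisions through local interactions, even when the alternatives are of equal value. Franci~\etal~\cite{FSL} proposed an agent-level model of this ability, in which each agent responds to the saturated opinions of its neighbors with a gain $u$, called the social effort. Their main theorem~\cite[Theorem 1]{FSL} concerns strongly connected balanced graphs. It states that deadlock is globally stable for $0<u\le1$, that a pitchfork occurs at $u=1$, and that for $u$ slightly above $1$ the stable manifold of the deadlock separates the basins of two consensus states.

The proof in~\cite{FSL} expands a Lyapunov-Schmidt reduction to third order and applies an exchange-of-stability theorem. It then excludes distant equilibria by a perturbation argument and invokes Hirsch's generic convergence theorem for strongly monotone flows~\cite{Hirsch}. Gray~\etal~\cite[Theorem 1]{Gray} stated the result without the balance assumption and shortened the local computation by using symmetry. They still rely on exchange of stability and on Hirsch's theorem. The latter concerns almost every trajectory, so it does not by itself show that the remaining trajectories lie on the stable manifold.

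Parts of the picture are known by other methods. Ugo Abara~\etal~\cite{Abara} studied concave cooperative systems, and their results place the positive and negative open orthants in the basins of the two decisions. Fontan and Altafini~\cite{Fontan} showed, for symmetrizable adjacency matrices, that a spectral gap rules out \emph{equilibria} of mixed sign. This is the closest precursor of our argument, which applies a gap estimate to \emph{trajectories} of mixed sign and needs no symmetry. Our Lyapunov functions are the classical integrals of Lur'e and Persidskii; see~\cite{KB}. Bizyaeva~\etal~\cite[Corollary III.2.1]{Bizyaeva} used such an integral, with the same sector bound as ours, below the bifurcation of a related model. Above the bifurcation they turned to monotone systems theory.

We simplify the proof in three ways. First, we obtain the global dynamics from a dichotomy. For $u$ slightly above $1$, either the opinions acquire a common sign and converge to a decision, or they never do and converge to deadlock. The number of equilibria and the separation of the basins are consequences. Second, the quadratic inequality behind this dichotomy also gives the stability type of each equilibrium. Third, a suitable projector makes the Lyapunov-Schmidt reduction exact, so nothing has to be expanded. The proof does not need the graph to be balanced.

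We recall the model in \S\ref{sec:model} and the textbook tools in \S\ref{sec:review}. The theorem is stated and proved in \S\ref{sec:analysis}, and \S\ref{sec:conclusions} discusses its range of validity.

\section{The model of collective decision-making}\label{sec:model}

Let $N\ge2$, and let $A=(a_{ij})$ be the adjacency matrix of a strongly connected directed graph on $N$ nodes, with $a_{ij}\ge0$ and $a_{ii}=0$. Put $d_i=\sum_ja_{ij}>0$, $D={\rm diag}(d_1,\dots,d_N)$, and $L=D-A$. The vector of ones satisfies $L\one=0$. The \emph{uninformed opinion dynamics} of~\cite{FSL} are
\begin{equation}\label{eq:model}
\dot{\bs x}=\bs F(\bs x,u):=-D\bs x+uA\bs S(\bs x),\qquad u>0,
\end{equation}
where $\bs S(\bs x)$ has entries $S(x_i)$. The sigmoid $S:\real\to(-1,1)$ is smooth and satisfies\footnote{In~\cite{FSL}, conditions are also imposed on all higher derivatives of $S$. We do not use them. The conditions kept here hold for $S=\tanh$.}
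\begin{enumerate}
\item $S$ is odd, $S'>0$, and $S'(0)=1$;
\item $S''(z)<0$ for $z>0$, and $S'''(0)\ne0$.
\end{enumerate}
In particular, $S''(0)=0$ and $S'''(0)<0$. Since $|\dot x_i+d_ix_i|\le ud_i$, every trajectory is bounded in forward time.

Write $h(z)=uS(z)-z$, and let $\bs h(\bs x)$ have entries $h(x_i)$. Then
\begin{equation}\label{eq:split}
\bs F(\bs x,u)=D\bs h(\bs x)-uL\bs S(\bs x).
\end{equation}
By strict concavity and boundedness, $S(z)/z$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Hence, for $u\le1$, the sign of $h(z)$ is opposite to that of $z$. For $u>1$, the function $h$ has a unique positive zero $y^s$. It is positive on $(0,y^s)$ and negative on $(y^s,\infty)$, and
\begin{equation}\label{eq:slope}
0<uS'(y^s)<uS(y^s)/y^s=1.
\end{equation}

\section{A review of the standard tools}\label{sec:review}

\subsection{Perron vectors and the Laplacian}

For $k>0$, let $J_k=-D+kA$. The Jacobian of~\eqref{eq:model} at $c\one$ is $J_k$ with $k=uS'(c)$.

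The Perron-Frobenius theorem~\cite{Horn} says that an irreducible nonnegative matrix has a left eigenvector with positive entries. Apply it to $J_k$ plus a large multiple of the identity. This gives a positive vector $\bs q$ and a real $\lambda$ with $\bs q^TJ_k=\lambda\bs q^T$. Multiplying by $\one$,
\begin{equation}\label{eq:perron}
\lambda\,\bs q^T\one=(k-1)\,\bs q^TD\one .
\end{equation}
The case $k=1$ gives a positive vector $\bs p$ with $\bs p^TL=0$. For a balanced graph, one can take $\bs p=\one/N$.

We use the inner product $\ip{\bs v}{\bs z}=\sum_ip_iv_iz_i$. Expanding the square and using $\sum_ip_ia_{ij}=p_jd_j$ gives the familiar identity
\begin{equation}\label{eq:dirichlet}
\ip{\bs z}{L\bs z}=\frac12\sum_{i,j}p_ia_{ij}(z_i-z_j)^2\ge0 .
\end{equation}
By connectivity, equality holds only for multiples of $\one$. Thus $\ker L={\rm span}\,\one$ and ${\rm Im}\,L=\{\bs z:\bs p^T\bs z=0\}$.

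\subsection{Invariance and linearization}

We use LaSalle's principle~\cite{Khalil} in the following form. Let $\bs x^*$ be an equilibrium, $K$ a closed set, and $V$ a $C^1$ function with $\dot V<0$ on $K\setminus\{\bs x^*\}$. Then every bounded forward trajectory that stays in $K$ converges to $\bs x^*$. Indeed, $V$ is constant on its $\omega$-limit set, which is invariant and contained in $K$.

We also use two facts about linearization~\cite{Khalil,GH}. An equilibrium with a Hurwitz Jacobian is locally exponentially stable. If the Jacobian has $N-1$ eigenvalues with negative real part and one positive eigenvalue, the equilibrium is a saddle with a one-dimensional unstable manifold. The points attracted to it then form an immersed manifold of dimension $N-1$, its stable manifold.

\subsection{Lyapunov-Schmidt reduction}

The Jacobian of $\bs F$ at $(0,1)$ is $-L$. Choose a complement $X$ of $\ker L$ and a projector $E$ onto ${\rm Im}\,L$. For $(y,u)$ near $(0,1)$, the implicit function theorem gives a unique small solution $\bs w(y,u)\in X$ of
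\begin{equation}\label{eq:range}
E\bs F(y\one+\bs w,u)=0 .
\end{equation}
The nearby equilibria correspond to the zeros of
\[
g(y,u)=\bs p^T\bs F(y\one+\bs w(y,u),u).
\]
As in~\cite{FSL,GS}, the bifurcation is a (supercritical) \emph{pitchfork} if, at $(0,1)$,
\begin{equation}\label{eq:pitchfork}
g=g_y=g_{yy}=g_u=0,\quad g_{yyy}<0,\quad g_{yu}>0 .
\end{equation}
This property does not depend on the choice of $X$ and $E$~\cite{GS}. Remark~\ref{rem:projector} checks this directly for~\eqref{eq:model}.

\section{Analysis of the uninformed opinion dynamics}\label{sec:analysis}

The following statement contains~\cite[Theorem 1]{FSL}.

\begin{theorem}[\bit{Uninformed opinion dynamics}]\label{thm:main}
Under the assumptions of \S\ref{sec:model}, there is $u^*\in(1,\infty]$, depending only on $A$, such that~\eqref{eq:model} has the following properties.
\begin{enumerate}
\item If $0<u\le1$, the origin is globally asymptotically stable. If $u<1$, it is also locally exponentially stable.
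\item A pitchfork bifurcation occurs at $(\bs x,u)=(0,1)$.
\item If $1<u<u^*$, the equilibria are exactly $0$ and $\pm y^s\one$, and every trajectory converges to one of them. The points $\pm y^s\one$ are locally exponentially stable, and $0$ is a hyperbolic saddle with a one-dimensional unstable manifold. Its stable manifold is closed, nowhere dense, and of Lebesgue measure zero. The complement of this manifold has two connected components, which are the basins of $\pm y^s\one$.
\end{enumerate}
\end{theorem}

The proof rests on one inequality and one identity. The inequality concerns the closed cone
\[
\mc M=\{\bs z\in\real^N:\ \min_iz_i\le0\le\max_iz_i\},
\]
whose complement consists of the positive and negative open orthants.

\begin{lemma}[\bit{Gap for mixed signs}]\label{lem:gap}
There is $u^*\in(1,\infty]$, depending only on $A$, such that $\ip{\bs z}{J_k\bs z}<0$ for $\bs z\ne0$ in each of the following cases:
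\[
\text{(a) } 0<k<1;\qquad\text{(b) } 0<k<u^*\text{ and }\bs z\in\mc M .
\]
\end{lemma}

{\bf Proof.} Put $R(\bs z)=\ip{\bs z}{A\bs z}/\ip{\bs z}{D\bs z}$. The inequality to be proved is $kR(\bs z)<1$. By~\eqref{eq:dirichlet}, $R\le1$, which gives (a). Equality holds only at nonzero multiples of $\one$, and these are not in $\mc M$. Since $R$ is scale invariant and $\mc M$ meets the unit sphere in a compact set,
\begin{equation}\label{eq:rho}
\rho:=\max_{\bs z\in\mc M\setminus\{0\}}R(\bs z)<1 .
\end{equation}
A coordinate vector shows that $\rho\ge0$. So (b) holds with $u^*=1/\rho$, where $1/0=\infty$. \oprocend

For the identity, let $c\in\real$ and define
\[
V_c(\bs x)=\sum_ip_i\int_c^{x_i}\big(S(z)-S(c)\big)\,dz .
\]
Put $\bs s=\bs S(\bs x)-S(c)\one$. Then $\dot V_c=\ip{\bs s}{\bs F}$ and $L\bs S(\bs x)=L\bs s$, so~\eqref{eq:split} gives
\begin{equation}\label{eq:Vdot}
\dot V_c=\sum_ip_id_i\,s_i\,h(x_i)-u\ip{\bs s}{L\bs s}.
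\end{equation}

\subsection{The case $0<u\le1$}

Take $c=0$. The function $V_0$ is positive definite, and $s_ih(x_i)<0$ whenever $x_i\ne0$. By~\eqref{eq:Vdot} and~\eqref{eq:dirichlet}, $\dot V_0<0$ for $\bs x\ne0$. As trajectories are bounded, the origin is globally asymptotically stable. For $u<1$, its Jacobian $J_u$ is Hurwitz by Lemma~\ref{lem:gap}(a). This proves (i).

\subsection{The pitchfork at $u=1$}

Since $\delta:=\bs p^TD\one>0$, the vector $D\one$ is not in ${\rm Im}\,L$. Let $E$ be the projector onto ${\rm Im}\,L$ along $D\one$. By~\eqref{eq:split},
\begin{equation}\label{eq:line}
\bs F(y\one,u)=h(y)D\one .
\end{equation}
Hence $\bs w\equiv0$ solves~\eqref{eq:range}, and the reduced function is exactly
\[
g(y,u)=\delta\,\big(uS(y)-y\big).
\]
It satisfies~\eqref{eq:pitchfork}, with $g_{yyy}=\delta S'''(0)$ and $g_{yu}=\delta$. This proves (ii).

\subsection{The case $1<u<u^*$}

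\subsubsection*{\bit{Equilibrium points}}
By~\eqref{eq:line}, the points $0$ and $\pm y^s\one$ are equilibria. The Jacobian at $\pm y^s\one$ is Hurwitz by~\eqref{eq:slope} and Lemma~\ref{lem:gap}(a).

The Jacobian at the origin is $J_u$. It has a positive left eigenvector $\bs q$, whose eigenvalue $\lambda$ is positive by~\eqref{eq:perron}. The hyperplane $\{\bs z:\bs q^T\bs z=0\}$ is invariant under $J_u$, and it lies in $\mc M$ because $\bs q$ is positive. By Lemma~\ref{lem:gap}(b), the restriction of $J_u$ to this hyperplane is Hurwitz. So the other $N-1$ eigenvalues have negative real part, and the origin is a saddle of the stated type.

\subsubsection*{\bit{Convergence of every trajectory}}
Suppose first that $\bs x(t)\in\mc M$ for all $t\ge0$, and take $c=0$. For $\bs x\in\mc M\setminus\{0\}$, the vector $\bs s=\bs S(\bs x)$ has the same signs as $\bs x$, so it also lies in $\mc M\setminus\{0\}$. Moreover, $s_ix_i\ge s_i^2$. By Lemma~\ref{lem:gap}(b),
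\[
\dot V_0=\ip{\bs s}{-D\bs x+uA\bs s}\le\ip{\bs s}{J_u\bs s}<0 .
\]
LaSalle's principle with $K=\mc M$ gives $\bs x(t)\to0$.

Otherwise, at some time $t_0$ the opinions are all positive or all negative. Since $\bs F$ is odd in $\bs x$, it suffices to treat the positive case. Choose $b>0$ smaller than $y^s$ and than every $x_i(t_0)$. No opinion reaches $b$ after $t_0$. Indeed, at the first such time, an agent with $x_i=b$ would have $\dot x_i\le0$, whereas
\[
\dot x_i\ge-d_ib+ud_iS(b)=d_ih(b)>0 .
\]
Thus the trajectory stays in $K=[b,\infty)^N$. Now take $c=y^s$. On $K$, the numbers $s_i=S(x_i)-S(y^s)$ and $h(x_i)$ have opposite signs unless $x_i=y^s$. By~\eqref{eq:Vdot} and~\eqref{eq:dirichlet}, $\dot V_c<0$ on $K\setminus\{y^s\one\}$. LaSalle's principle gives $\bs x(t)\to y^s\one$.

\subsubsection*{\bit{Separation of the basins}}
Every trajectory converges to $0$ or to $\pm y^s\one$. Hence there are no other equilibria, and $\real^N$ is the disjoint union of the stable manifold $\mc W$ of the origin and the basins $\mc B_\pm$ of $\pm y^s\one$.

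The basins are open, because the two equilibria are asymptotically stable. Each is connected, because its trajectories enter a small ball around the equilibrium that lies in the basin. So $\mc B_\pm$ are the components of $\real^N\setminus\mc W$, and $\mc W$ is closed. As an immersed manifold of dimension $N-1$, the set $\mc W$ has measure zero, and being closed it is nowhere dense. This proves (iii) and completes the proof of Theorem~\ref{thm:main}. \oprocend

\begin{remark}[\bit{Other projectors}]\label{rem:projector}
Every choice of $X$ and $E$, including the orthogonal one in~\cite{FSL}, gives the same values in~\eqref{eq:pitchfork}. Put $\varepsilon=|u-1|+y^2$. By~\eqref{eq:line}, the left side of~\eqref{eq:range} at $\bs w=0$ is $O(|h(y)|)=O(\varepsilon|y|)$. Its derivative in $\bs w$ is invertible at the bifurcation point, so $\bs w=O(\varepsilon|y|)$. Also, $h'=O(\varepsilon)$ between $y$ and $y+w_i$. Then~\eqref{eq:split} and $\bs p^TL=0$ give
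\[
g=\sum_ip_id_i\,h(y+w_i)=\delta h(y)+O(\varepsilon^2|y|).
\]
The error term contributes to none of the derivatives in~\eqref{eq:pitchfork}.
\end{remark}

\section{Conclusions and perspectives}\label{sec:conclusions}

The global part of the theorem of Franci~\etal\ comes down to the fact that the Laplacian quadratic form is positive on nonzero vectors without a common strict sign. This margin allows one Lyapunov function to be used beyond the bifurcation, until the agents agree in sign. The same margin shows that the deadlock has only one unstable direction.

Some upper bound on $u$ is necessary in general, since equilibria of mixed sign can appear at larger social effort~\cite{Fontan}. The bound $u^*=1/\rho$ from~\eqref{eq:rho} is independent of the sigmoid, but it is not optimal. For the complete graph with unit weights and $N\ge3$, the vector $(0,1,\dots,1)$ shows that $u^*\le(N-1)/(N-2)$, whereas bistability persists for all $u>1$~\cite[Corollary 2]{Gray}. We have not determined the largest interval on which Theorem~\ref{thm:main}(iii) holds for a given directed graph.

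\begin{thebibliography}{99}
\footnotesize

\bibitem{FSL} A. Franci, V. Srivastava, and N. E. Leonard. A realization theory for bio-inspired collective decision-making. arXiv:1503.08526, 2015.

\bibitem{Hirsch} M. W. Hirsch. Stability and convergence in strongly monotone dynamical systems. \emph{J. Reine Angew. Math.}, 383:1--53, 1988.

\bibitem{Gray} R. Gray, A. Franci, V. Srivastava, and N. E. Leonard. Multiagent decision-making dynamics inspired by honeybees. \emph{IEEE Trans. Control of Network Systems}, 5(2):793--806, 2018. arXiv:1711.11578.

\bibitem{Abara} P. Ugo Abara, F. Ticozzi, and C. Altafini. Spectral conditions for stability and stabilization of positive equilibria for a class of nonlinear cooperative systems. \emph{IEEE Trans. Automatic Control}, 63(2):402--417, 2018.

\bibitem{Fontan} A. Fontan and C. Altafini. Multiequilibria analysis for a class of collective decision-making networked systems. \emph{IEEE Trans. Control of Network Systems}, 5(4), 2018. arXiv:1707.00497.

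\bibitem{KB} E. Kaszkurewicz and A. Bhaya. \emph{Matrix Diagonal Stability in Systems and Computation}. Birkh\"auser, 2000.

\bibitem{Bizyaeva} A. Bizyaeva, G. Amorim, M. Santos, A. Franci, and N. E. Leonard. Switching transformations for decentralized control of opinion patterns in signed networks: application to dynamic task allocation. arXiv:2203.11703, 2022.

\bibitem{Horn} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{Khalil} H. K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem{GH} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.

\bibitem{GS} M. Golubitsky and D. G. Schaeffer. \emph{Singularities and Groups in Bifurcation Theory}, volume I. Springer, 1985.

\end{thebibliography}

\end{document}
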